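# Critical Mixing Rates for the Mean-Square Error of Semirecursive Substitution Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine when the mean-square error of a semirecursive kernel substitution estimator has the same principal part under strong mixing as under independence. We assume power-law bandwidths, smooth functionals, $q\ge2$ conditional moments, and a restriction on the joint distributions of pairs of observations only. For $q>2$ and estimators of moderate growth, including piecewise smooth approximations, we find an explicit sufficient mixing exponent, which cannot be lowered when the bandwidth has the optimal order. We then modify the estimator by discarding twelve extreme block sums. For the optimal order of the bandwidth, the modified estimator has the same principal part whenever $\alpha(k)=o(k^{-\beta_*})$, where $\beta_*=\min\{2(\nu+r)/m,\ 2(q-1)/(q-2)\}$. Here $m$ is the dimension, $\nu$ is the order of the kernel, and $r\le1$ is the order of differentiation. Under a mixing bound that is not $O(k^{-\beta_*})$, no estimator of the regression function (for $r=1$, of its derivative) attains even the independent-case order of the error for all processes in the class.

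## 1. INTRODUCTION

Let $Z_i=(X_i,Y_i)\in\mathbb R^m\times\mathbb R$ be a strictly stationary sequence. Write $f(x,y)$ for the density of $Z_i$ and $p(x)$ for the density of $X_i$.

**Definition 1.** The *strong mixing coefficients* of the sequence are
$$\alpha(k)=\sup\bigl\{|\mathbf P(EF)-\mathbf P(E)\mathbf P(F)|:\ E\in\sigma(Z_i,\,i\le0),\ F\in\sigma(Z_i,\,i\ge k)\bigr\}.$$

Many characteristics of a system with input $X$ and output $Y$ at a point $x$ have the form $H(A)$, where $H$ is a known function and
$$A=\bigl(D_1a_1(x),\dots,D_sa_s(x)\bigr),\qquad a_u(x)=\int g_u(y)f(x,y)\,dy .$$
Here $g=(g_1,\dots,g_s)$ is known, and $D_u$ is either the identity ($r_u=0$) or a first-order partial derivative ($r_u=1$). Put $r=\max_u r_u$. For instance, $g=(y,1)$ and $H=a_1/a_2$ give the regression function. Its partial derivatives (response functions) and the conditional variance are obtained in the same way.

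Given a kernel $\boldsymbol K(z)=K(z_1)\cdots K(z_m)$, put $\boldsymbol K_u=D_u\boldsymbol K$. The recursive estimator of $A$ is
$$A_n=\frac1n\sum_{i=1}^n\xi_i,\qquad \xi_{iu}=\frac{g_u(Y_i)}{h_i^{m+r_u}}\boldsymbol K_u\Bigl(\frac{x-X_i}{h_i}\Bigr).$$
For independent data and a kernel of order $\nu$, its mean-square error (MSE) is $O(d_n^{-1})$, where
$$d_n^{-1}=\frac1{nh_n^{m+2r}}+h_n^{2\nu}.$$
The semirecursive estimator $H(A_n)$ may be unstable, for example because of a small denominator. One remedy is the piecewise smooth approximation [2]
$$\widetilde H_n=\frac{H}{(1+d_n^{-1}|H|^\tau)^\rho},\qquad \tau>0,\quad\rho\tau\ge1. \tag{1}$$

Kitaeva and Koshkin [1, Theorems 3 and 4] found the principal part of the MSE of $H(A_n)$, provided that $|H(A_n)|\le Cd_n^{1/4}$, and of $\widetilde H_n(A_n)$. They assume four conditional moments, bounds on the joint densities of two, three, and four observations, and
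$$\int_0^\infty t^2[\alpha(t)]^{\delta/(2+\delta)}\,dt<\infty\quad\text{for some }0<\delta<2. \tag{2}$$
By monotonicity, (2) forces $\alpha(k)=O(k^{-\beta})$ with some $\beta>6$.

The MSE of the Nadaraya–Watson estimator under mixing was obtained earlier in [3], with an exponential moment condition. More is known about variances and limit laws, which do not determine the MSE of a nonlinear statistic. Asymptotic normality of recursive regression estimators is studied in [4, 5]. For density estimators it holds when $\sum k\alpha(k)<\infty$ [6]. With $q$ conditional moments, the usual covariance argument requires $\beta>2(q-1)/(q-2)$; see [7].

Another line of work concerns orders of magnitude. Medians of block means were applied to mixing data in [8, 9], and independent-case rates for rich function classes under nonsummable absolute regularity coefficients were obtained in [10]. The median of means, however, inflates the asymptotic variance by the factor $\pi/2$ (see [11]). For independent data, removing a fixed number of extreme terms causes no such loss [12]. We borrow this idea and apply it to block sums.

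In this paper we find two critical exponents for the MSE formula itself, constants included. Both refer to power-law bandwidths and to a class of processes in which only pairs of observations are restricted. The exponent $\beta^\sharp$ governs the estimators of [1]. The exponent $\beta_*\le\beta^\sharp$ is attained by a trimmed semirecursive estimator. For the optimal order of the bandwidth, we show that $\beta^\sharp$ cannot be lowered for the approximations (1), and that $\beta_*$ cannot be lowered by any estimator. For example, with $\nu=2$, $r=0$, four moments, $\tau=4$, and the optimal order of the bandwidth, the exponents are as follows.

| $m$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| condition (2), with fourfold densities | 6 | 6 | 6 | 6 |
| $\beta^\sharp$, pairs only | 4.5 | 5 | 6 | 2 |
| $\beta_*$, pairs only | 3 | 2 | 1 | 1/2 |

In particular, the exact principal part can survive nonsummable mixing. We conclude with an application to nonlinear autoregression.

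## 2. ASYMPTOTIC PROPERTIES OF RECURSIVE SUMS AND OF TRIMMED SUMS

We begin with the conditions on the procedure and on the observations. The letters $C$ and $c$ denote positive constants that may change from line to line.

**Definition 2.** The pair $(K,(h_n))$ is *admissible* if the following conditions hold:

(1) $K$ is bounded and even, $\int K=1$, and $\int|z^\nu K(z)|\,dz<\infty$. The moments $T_j=\int z^jK(z)\,dz$ vanish for $1\le j<\nu$, and $T_\nu\neq0$;

(2) If $r=1$, then $K$ is absolutely continuous, and $K'$ is bounded and integrable;

(3) $(h_n)$ is nonincreasing, and $h_n\sim c_0n^{-\gamma}$ with $c_0>0$ and $0<\gamma<\min\{1/\nu,\,1/(m+2r)\}$.

Admissibility is assumed throughout. The optimal order of the bandwidth corresponds to $\gamma=\gamma^{\rm o}=1/(m+2\nu+2r)$.

Let $\mathcal O=\mathbb R^m$. If $K$ vanishes outside $[-1,1]$, one may instead take for $\mathcal O$ an open cube with center $x$ and half-side greater than $h_1$. Put $G_i=\|g(Y_i)\|$ and $a_{uu'}(z)=\int g_u(y)g_{u'}(y)f(z,y)\,dy$.

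**Definition 3.** The sequence $(Z_i)$ *belongs to the class* $\mathcal P_q$, $2\le q\le\infty$, if the following conditions hold:

(1) On $\mathcal O$, the density $p$ is bounded, $a_u$ and $D_ua_u$ are bounded and continuous, and $D_ua_u$ has bounded continuous derivatives of order $\nu$. The functions $a_{uu'}$ are continuous at $x$;

(2) $\sup_{z\in\mathcal O}\int\|g(y)\|^qf(z,y)\,dy<\infty$. For $q=\infty$ this means that $g$ is bounded on $\{f>0\}$. For $q=2$ we also require that the integral over $\{\|g\|>M\}$ tend to zero uniformly in $z\in\mathcal O$ as $M\to\infty$;

(3) There are $k_0$ and $C$ such that, for all $k\ge k_0$ and all Borel $\psi\ge0$ vanishing outside $\mathcal O^2$,
$$\mathbf E\,G_0G_k\psi(X_0,X_k)\le C\iint\psi(z,z')\,dz\,dz';$$

(4) For $1\le k<k_0$, we have $\mathbf P(\|X_0-x\|\le h,\ \|X_k-x\|\le h)=o(h^m)$ as $h\to0$.

We use the notation
$$v=h_n^m,\qquad N=nv,\qquad \bar d_n=nh_n^{m+2r},\qquad b_j=\frac{1-\gamma(m+jr)}{m\gamma},\quad j=0,1,2.$$
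Thus $nh_n^{m+jr}\asymp v^{-b_j}$, $n\asymp v^{-1-b_0}$, $b_0\ge b_1\ge b_2>0$, and $b_0+b_2=2b_1$. Further, let
$$\beta_q=\frac{2(q-1)}{q-2}\quad(\beta_2=\infty,\ \beta_\infty=2),\qquad \beta_*=\min\{b_0,\beta_q\}.$$
For $\gamma=\gamma^{\rm o}$ we have $b_0=2(\nu+r)/m$. Define a vector $\omega$ and a matrix $\Sigma$ by
$$\omega_u=\frac{T_\nu}{\nu!}\sum_{l=1}^m\frac{\partial^\nu D_ua_u(x)}{\partial x_l^\nu},\qquad 
\Sigma_{uu'}=\mathbf 1\{r_u=r_{u'}=r\}\,\frac{a_{uu'}(x)}{1+\gamma(m+2r)}\int\boldsymbol K_u\boldsymbol K_{u'} .$$
In Lemmas 1, 2, and 4 we assume that $(Z_i)\in\mathcal P_q$, and $I$ denotes a subset of $\{1,\dots,n\}$.

**Lemma 1** (bias). *We have*
$$\mathbf EA_n-A=\frac{\omega h_n^\nu}{1-\gamma\nu}+o(h_n^\nu),\qquad \frac1n\sum_{i\in I}\|\mathbf E\xi_i-A\|\le Ch_n^\nu\Bigl(\frac{|I|}n\Bigr)^{1-\gamma\nu}.$$

Fix a unit vector $\mathbf e\in\mathbb R^s$ and put
$$S_n(I)=\frac{\bar d_n^{1/2}}n\sum_{i\in I}\langle\mathbf e,\xi_i-\mathbf E\xi_i\rangle,\qquad S_n=S_n(\{1,\dots,n\}).$$

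**Lemma 2** (sums over arbitrary sets). (a) *If $\alpha(k)=O(k^{-\beta_*})$, then $\mathbf P(|S_n(I)|>t)\le C/t$ for all large $n$, all $I$, and all $t>0$.*

(b) *If $\alpha(k)=o(k^{-\beta_*})$, then $S_n$ converges in law to $\mathcal N(0,\mathbf e^{\mathsf T}\Sigma\mathbf e)$. Moreover, for all $\varepsilon,t>0$,*
$$\limsup_{n\to\infty}\max_{|I|\le\varepsilon n}\mathbf P(|S_n(I)|>t)\le C\varepsilon^2t^{-4}.$$

The bound in (a) is too weak to control a second moment. The next lemma shows that trimming raises it to the fourth power. For $J>12$, let $\mathcal T(z_1,\dots,z_J)$ be the sum of the numbers $z_j$ after the six largest and the six smallest have been removed.

**Lemma 3** (tails of a trimmed sum). *Let $z_1,\dots,z_J$ be random variables such that, for every $j$, the strong mixing coefficient between $(z_1,\dots,z_j)$ and $(z_{j+2},\dots,z_J)$ is at most $\alpha_0$. Fix $t>0$ and put $\Pi=\max_E\mathbf P(|\sum_{j\in E}z_j|>t)$, where $E$ runs over all sets of indices. Then*
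$$\mathbf P\bigl(\max_j|z_j|>4t\bigr)\le4\Pi+2J\alpha_0, \tag{3}$$
$$\mathbf P\bigl(|\mathcal T(z_1,\dots,z_J)|>88t\bigr)\le32\Pi^4+16J\alpha_0\qquad(J>12), \tag{4}$$
$$\mathbf P\Bigl(\Bigl|\sum_jz_j\Bigr|>22t\Bigr)\le32\Pi^4+16J\alpha_0+\sum_j\mathbf P(|z_j|>t). \tag{5}$$

For the untrimmed sum, the following inequality replaces the fourth-moment bounds of [1].

**Lemma 4** (deviations of the full sum). *Let $2<q<\infty$ and $\alpha(k)=O(k^{-\beta_*})$. For large $n$, all $t\ge1$, and all integers $1\le L\le n$, we have, with $\Lambda=t\sqrt N$,*
$$t^2\,\mathbf P(|S_n|>22t)\le C\Bigl[t^{-2}+\frac{\Lambda^2\alpha(L)}{vL}+\Lambda^{2-q}+\min\bigl\{Lv,\ L^{q-1}\Lambda^{2-q}\bigr\}\Bigr]. \tag{6}$$

The lemmas, and the theorems of the next section, are proved in the Appendix.

## 3. MSE OF SUBSTITUTION ESTIMATORS AND CRITICAL MIXING EXPONENTS

We assume only that $H$ is differentiable at the point $A$, and we write $\nabla H$ for its gradient there. At points where $H$ is undefined, set $H=0$.

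**Definition 4.** Borel functions $H_n$ form a *stabilization of $H$ of order* $\eta\ge0$ if $\sup|H_n-H|=o(d_n^{-1/2})$ on some neighborhood of $A$, and $|H_n|\le Cd_n^\eta$ at all possible values of the statistic substituted into $H_n$.

The majorization condition of [1, Theorem 3] says that $H_n=H$ is a stabilization of order $1/4$. The approximations (1) form a stabilization of order $1/\tau$, because
$$|\widetilde H_n|\le d_n^{1/\tau},\qquad |\widetilde H_n-H|\le\rho d_n^{-1}|H|^{\tau+1}.$$

For an estimator $\widehat\vartheta_n$ of $H(A)$, put $\mathbf u^2(\widehat\vartheta_n)=\mathbf E(\widehat\vartheta_n-H(A))^2$. The formula under study is
$$\mathbf u^2(\widehat\vartheta_n)=\frac{\nabla H^{\mathsf T}\Sigma\nabla H}{nh_n^{m+2r}}+\frac{\langle\nabla H,\omega\rangle^2}{(1-\gamma\nu)^2}\,h_n^{2\nu}+o(d_n^{-1}). \tag{7}$$

For $q>2+2\eta$, define
$$\lambda=\max\Bigl\{1-2\eta b_2,\ \frac{(q-2)b_1-2\eta b_2}{q-1}\Bigr\}>0,$$
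where the fraction is read as $b_1$ if $q=\infty$, and put
$$\beta'=\min\{2b_1,\beta_q\},\qquad\beta''=\frac{1+2b_1+2\eta b_2}{\lambda}-1,\qquad\beta^\sharp=\max\{\beta',\beta''\}.$$

**Theorem 1** (MSE of the estimator $H_n(A_n)$). *Assume that*

(1) *$(H_n)$ is a stabilization of order $\eta<1/2$;*

(2) *$(Z_i)\in\mathcal P_q$ with $2+2\eta<q\le\infty$;*

(3) *$\alpha(k)=O(k^{-\beta})$ for some $\beta>\beta^\sharp$.*

*Then (7) holds for $\widehat\vartheta_n=H_n(A_n)$.*

To compare this with [1], take $q=4$ and $\eta=1/4$. Then $\beta'\le3$, and
$$7\lambda\ge(1-b_2/2)+(4b_1-b_2)\ge1+2b_1+b_2/2,$$
so that $\beta^\sharp\le6$ for all admissible parameters. Hence (2) implies condition (3) of the theorem. Condition (3) of Definition 3 is the bound on pairs used in [1, Lemma 2]. For power-law bandwidths, Theorem 1 therefore yields the principal parts in [1, Theorem 3] and, for $\tau\ge4$, in [1, Theorem 4], with no assumption on triples or quadruples of observations.

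Formula (7) differs from the one printed in [1] in two details. First, derivatives in different directions give $\int\boldsymbol K_u\boldsymbol K_{u'}=0$. Second, the remainder $O(d_n^{-3/2})$ stated there does not hold in general. Indeed, for independent data, $m=1$, $\nu=2$, $h_n=n^{-1/5}$, and $H(A)=p(x)$ with smooth $p$, the variance contains the term $-p^2(x)/n$, whereas $d_n^{-3/2}\asymp n^{-6/5}$.

We now change the estimator. Let $\ell=\ell_n$ be a nondecreasing sequence of powers of two such that
$$J=J_n=\lfloor n/\ell_n\rfloor\to\infty,\qquad J_n=n^{o(1)}.$$
Form the block sums $y_j=\sum_{(j-1)\ell<i\le j\ell}\xi_i$, and define $\widehat A_n$ coordinatewise by
$$\widehat A_{nu}=\frac{\mathcal T(y_{1u},\dots,y_{Ju})}{(J-12)\ell}. \tag{8}$$
While $J\le12$, put $\widehat A_n=A_n$.

The procedure remains semirecursive. A new term $\xi_n$ is added to the current block, and neighboring blocks are merged whenever $\ell$ doubles. Only $J_n+1$ vectors are stored, and $J_n$ may grow arbitrarily slowly. Neither $q$ nor $\alpha(k)$ enters (8).

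**Theorem 2** (MSE of the trimmed estimator). *Let $(Z_i)\in\mathcal P_q$ with $2\le q\le\infty$, and let $(H_n)$ be a stabilization of order $\eta$ with $2\eta<\min\{1,\beta_*\}$.*

(a) *If $\alpha(k)=o(k^{-\beta_*})$, then (7) holds for $\widehat\vartheta_n=H_n(\widehat A_n)$.*

(b) *If $\alpha(k)=O(k^{-\beta_*})$, then $\mathbf u^2(H_n(\widehat A_n))=O(d_n^{-1})$.*

In the two converse theorems we take $\gamma=\gamma^{\rm o}$, $x=0$, $s=1$, $g_1(y)=y$, and $A=\partial^ra_1(0)/\partial x_1^r$. The processes we construct have a smooth density $p$ equal to $1$ near the origin. Thus $A$ is the value of the regression function if $r=0$ and of a response function if $r=1$.

**Theorem 3** (no estimator improves on $\beta_*$). *Let $\gamma=\gamma^{\rm o}$ and $2\le q\le\infty$. Let $\bar\alpha(k)\in(0,1]$ be nonincreasing, with $\limsup_k k^{\beta_*}\bar\alpha(k)=\infty$. For every sequence of estimators $\widehat\vartheta_n(Z_1,\dots,Z_n)$, there is a process in $\mathcal P_q$ with $\alpha(k)\le\bar\alpha(k)$ for all $k\ge1$ such that*
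$$\limsup_{n\to\infty}d_n\,\mathbf E(\widehat\vartheta_n-A)^2=\infty .$$

**Theorem 4** (the exponent $\beta^\sharp$ is exact). *Let $\gamma=\gamma^{\rm o}$, and let $K$ be continuously differentiable. Take $H=\sinh$, $\tau>2$, $\rho=\eta=1/\tau$, and $2+2\eta<q\le\infty$. For every $0<\beta<\beta^\sharp$, there is a process in $\mathcal P_q$ with $\alpha(k)\le k^{-\beta}$ such that*
$$\limsup_{n\to\infty}d_n\,\mathbf u^2(\widetilde H_n(A_n))=\infty .$$

In both theorems the process does not depend on $n$. Since $2b_1>b_0$, we have $\beta^\sharp\ge\beta_*$, with strict inequality whenever $b_0<\beta_q$. Between the two exponents, piecewise smooth approximation alone can fail, while trimming restores (7).

We do not decide whether (7) holds for $H_n(A_n)$ at $\beta=\beta^\sharp$, or for $H_n(\widehat A_n)$ when $\alpha(k)\asymp k^{-\beta_*}$. The converse theorems concern the class $\mathcal P_q$. Further restrictions on joint densities may lower the exponents.

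## 4. APPLICATION TO A NONLINEAR AUTOREGRESSION

Consider a strictly stationary solution of
$$Y_t=\Psi(X_t)+\Phi(X_t)\varepsilon_t,\qquad X_t=(Y_{t-1},\dots,Y_{t-m}).$$
The i.i.d. innovations $\varepsilon_t$ are independent of the past and have zero mean, unit variance, and a bounded density. Since $Y_1$ is a coordinate of $X_2$, the pair $(Z_1,Z_2)$ has no joint density. This is the reason for treating short lags separately in Definition 3.

Let $K$ vanish outside $[-1,1]$, and let $\mathcal O$ be a cube as above. Assume that $\inf\Phi>0$, that $\Psi$ and $\Phi$ are bounded on $\mathcal O$ and continuous at $x$, and that $p(x)>0$. Assume also that $p$ and $p\Psi$ have bounded continuous derivatives up to order $\nu+r$ on $\mathcal O$.

Then $(Z_t)\in\mathcal P_2$ when the $g_u$ are chosen among $y$ and $1$. Condition (1) of Definition 3 is immediate. Condition (2) holds because $G_t\le C(1+|\varepsilon_t|)$ when $X_t\in\mathcal O$. For the other two conditions, note that the conditional density of $Y_t$ given the past is bounded. Hence, for $k>m$, the conditional density of $X_k$ given $(Y_t)_{t\le0}$ is bounded uniformly in $k$. Integrating out $\varepsilon_k$, then $X_k$, and then $Z_0$ gives (3) with $k_0=m+1$. The event in (4) confines at least $m+1$ different $Y_t$ to intervals of length $2h$, so its probability is $O(h^{m+1})$.

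Take $g=(y,1)$, $H=a_1/a_2$, $\gamma=1/(m+2\nu)$, and $\tau>\max\{2,m/\nu\}$. If $\alpha(k)=o(k^{-2\nu/m})$, then by Theorem 2 the estimator $\widehat\Psi_n=\widetilde H_n(\widehat A_n)$ satisfies
$$\mathbf u^2(\widehat\Psi_n)=\frac{\Phi^2(x)\bigl(\int K^2\bigr)^m}{(1+\gamma m)\,p(x)\,nh_n^m}+\frac{(\omega_1-\Psi(x)\omega_2)^2}{(1-\gamma\nu)^2p^2(x)}\,h_n^{2\nu}+o\bigl(n^{-2\nu/(m+2\nu)}\bigr).$$
No moment of the innovations beyond the second is needed, and the kernel may change sign.

For the response function $\partial\Psi/\partial x_j$, take $\gamma=1/(m+2\nu+2)$ and the same $\tau$. If $\alpha(k)=o(k^{-2(\nu+1)/m})$, then (7) holds for $\widetilde H_n(\widehat A_n)$ with
$$\nabla H^{\mathsf T}\Sigma\nabla H=\frac{\Phi^2(x)\int(K')^2\,\bigl(\int K^2\bigr)^{m-1}}{(1+\gamma(m+2))\,p(x)} .$$

## APPENDIX

We use the following covariance inequality. For complex variables it is applied to the real and imaginary parts.

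**Proposition** (Davydov [13]). *Let $U$ be measurable with respect to $\sigma(Z_i,\,i\le j)$ and $V$ with respect to $\sigma(Z_i,\,i\ge j+k)$. If $1/q_1+1/q_2\le1$, then*
$$|\mathbf EUV-\mathbf EU\,\mathbf EV|\le12[\alpha(k)]^{1-1/q_1-1/q_2}\|U\|_{q_1}\|V\|_{q_2}.$$

**Proof of Lemma 1.** A change of variables, followed by integration by parts if $r_u=1$, gives
$$\mathbf E\xi_{iu}=\int\boldsymbol K(z)(D_ua_u)(x-h_iz)\,dz.$$
Expand $D_ua_u$ to order $\nu$. All monomials of degrees $1,\dots,\nu$ other than $z_l^\nu$ integrate to zero against $\boldsymbol K$. By dominated convergence, $\mathbf E\xi_i=A+\omega h_i^\nu+o(h_i^\nu)$. Both assertions now follow from the monotonicity of $(h_i)$ and the relation $\sum_{i\le k}h_i^\nu\sim kh_k^\nu/(1-\gamma\nu)$. $\triangle$

**Proof of Lemma 2.** The argument is a block version of the Lindeberg method for mixing sequences (cf. [6, 14]). All estimates below are uniform in $I$.

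*Step 1: moments.* Put
$$U_k=h_n^{m+r}\langle\mathbf e,\xi_k\rangle\mathbf 1\{k\in I\},\qquad\bar U_k=U_k-\mathbf EU_k,\qquad\zeta_k=\bar U_k/\sqrt N,$$
so that $S_n(I)=\sum_{k\le n}\zeta_k$. Since $h_k\ge h_n$,
$$|U_k|\le C(h_n/h_k)^mG_k\sum_u\Bigl|\boldsymbol K_u\Bigl(\frac{x-X_k}{h_k}\Bigr)\Bigr|.$$
The kernels are bounded and integrable. Hence Definition 3 gives
$$\mathbf E|U_k|+\mathbf EU_k^2\le Cv,\qquad\|U_k\|_q\le Cv^{1/q},\qquad\mathbf E|U_kU_l|\le Cv^2\quad(|k-l|\ge k_0). \tag{9}$$
The same bounds hold for $\bar U_k$.

Let $U_k'=U_k\mathbf 1\{G_k\le M,\ \|X_k-x\|\le Mh_k\}$. Then $|U_k'|\le CM$ and $\mathbf E(U_k-U_k')^2\le\delta(M)v$, where $\delta(M)\to0$ as $M\to\infty$. Since $N\to\infty$, it follows that the array $(\zeta_k)$ satisfies the Lindeberg condition. Also, for $1\le l<k_0$,
$$v^{-1}\mathbf E|U_kU_{k+l}|\le C\sqrt{\delta(M)}+CM^2h_k^{-m}\,\mathbf P\bigl(\|X_0-x\|\le Mh_k,\ \|X_l-x\|\le Mh_k\bigr).$$
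The last term tends to zero as $k\to\infty$. Averaging over $k$ and then letting $M\to\infty$ gives $\sum_k\mathbf E|\zeta_k\zeta_{k+l}|=o(1)$.

Fix $\kappa\in(0,1]$ and put $L=\lceil\kappa/v\rceil$. Then $L\to\infty$ and $L=o(n)$. Using (9) for the lags from $k_0$ on, we obtain
$$\varrho_n:=\sum_{0<l-k<2L}\mathbf E|\zeta_k\zeta_l|\le C\kappa+o(1). \tag{10}$$

*Step 2: a recursion.* Divide $\{1,\dots,n\}$ into consecutive intervals $I_1,\dots,I_R$ of length $L$, the last possibly shorter, so that $R\le2n/L$. For real $t$, put
$$V_j=\exp\Bigl(\mathrm it\sum_{k\in I_1\cup\dots\cup I_j}\zeta_k\Bigr),\qquad V_0=V_{-1}=1,\qquad F_j=\sum_{k\in I_j}(e^{\mathrm it\zeta_k}-1).$$
The identity
$$(e^{\mathrm i(a+b)}-1)-(e^{\mathrm ia}-1)-(e^{\mathrm ib}-1)=(e^{\mathrm ia}-1)(e^{\mathrm ib}-1)$$
gives, by induction,
$$|V_j-V_{j-1}-V_{j-1}F_j|\le t^2\sum_{k<l;\ k,l\in I_j}|\zeta_k\zeta_l|.$$
Moreover,
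$$|(V_{j-1}-V_{j-2})F_j|\le t^2\sum_{k\in I_{j-1},\,l\in I_j}|\zeta_k\zeta_l|.$$
By (9), we have $|\mathbf EF_j|\le Ct^2L/n$ and $|\mathbf EV_{j-1}-\mathbf EV_{j-2}|\le C|t|N^{-1/2}$. Put $c_j=\mathbf EV_{j-2}F_j-\mathbf EV_{j-2}\,\mathbf EF_j$. Combining these bounds, we get
$$\mathbf EV_j=(1+\mathbf EF_j)\mathbf EV_{j-1}+\Delta_j,\qquad\sum_j|\Delta_j|\le t^2\varrho_n+C|t|^3N^{-1/2}+\sum_j|c_j|. \tag{11}$$

*Step 3: covariances.* Let $\chi_L=\sup_{k\ge L}k^{\beta_*}\alpha(k)$.

Suppose first that $\beta_*=b_0$. By (9), with the Cauchy–Schwarz inequality for lags below $k_0$,
$$\|F_j\|_2^2\le Ct^2(Lv+L^2v^2)/N\le Ct^2L/n.$$
Apply the proposition with exponents $\infty$ and $2$, and use $n\asymp v^{-1-b_0}$:
$$\sum_j|c_j|\le C|t|\sqrt{n\alpha(L)/L}\le C|t|\sqrt{\chi_L\kappa^{-1-b_0}}. \tag{12}$$

Now suppose that $\beta_*=\beta_q$, so that $q>2$. Write $V_{j-2}-1$ as a telescoping sum over $k\le(j-2)L$. Its $k$th term depends only on $Z_1,\dots,Z_k$ and is bounded in modulus by $|t\zeta_k|$. Apply the proposition, with both exponents equal to $q$, to each such term and each summand of $F_j$. Since $\beta_q(1-2/q)=2-2/q$,
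$$\sum_j|c_j|\le Ct^2v^{2/q-1}\sum_{k>L}[\alpha(k)]^{1-2/q}\le Ct^2(\chi_L/\kappa)^{1-2/q}. \tag{13}$$

*Step 4: conclusion.* In case (a), $\chi_L$ is bounded. Take $\kappa=1$. For $|t|\le1$, relations (10)–(13) give
$$|\mathbf EV_R-1|\le\sum_j|\mathbf EF_j|+\sum_j|\Delta_j|\le C|t|.$$
Assertion (a) follows from the truncation inequality
$$\mathbf P(|S|>2/a)\le a^{-1}\int_{-a}^a|1-\mathbf Ee^{\mathrm itS}|\,dt.$$

In case (b), $\chi_L\to0$. Iterating (11) gives
$$\Bigl|\mathbf EV_R-\prod_j(1+\mathbf EF_j)\Bigr|\le e^{Ct^2}\bigl(Ct^2\kappa+o(1)\bigr).$$
Put $\sigma_n^2(I)=\sum_k\mathbf E\zeta_k^2\le C|I|/n$. The Lindeberg condition yields $\sum_j\mathbf EF_j=-t^2\sigma_n^2(I)/2+o(1)$, and $\sum_j|\mathbf EF_j|^2\to0$. Since $\kappa$ is arbitrary,
$$\max_I\bigl|\mathbf Ee^{\mathrm itS_n(I)}-e^{-t^2\sigma_n^2(I)/2}\bigr|\to0. \tag{14}$$
By the continuity of $a_{uu'}$ at $x$,
$$h_k^{m+r_u+r_{u'}}\,\mathbf E\xi_{ku}\xi_{ku'}\to a_{uu'}(x)\int\boldsymbol K_u\boldsymbol K_{u'}.$$
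Summation over $k$ shows that $\sigma_n^2(\{1,\dots,n\})\to\mathbf e^{\mathsf T}\Sigma\mathbf e$. This proves the limit law.

Finally, let $|I_n|\le\varepsilon n$. By (14), every subsequence of $S_n(I_n)$ has a further subsequence converging to a centered normal law of variance at most $C\varepsilon$. Markov's inequality for the fourth moment of that law gives the last assertion. $\triangle$

**Proof of Lemma 3.** We adapt the stopping-time arguments of Ottaviani and of Hoffmann-Jørgensen [15]. Consider the variables with odd indices, renumber them consecutively, and let $Q_k$ be their partial sums. The mixing coefficient between any initial segment of this sequence and the rest is at most $\alpha_0$.

Let $P_*=\mathbf P(\max_k|Q_k|>2t)$, and decompose this event according to the first $k$ with $|Q_k|>2t$. Then either the total sum or the sum of the terms after $k$ exceeds $t$ in absolute value. Therefore
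$$P_*\le\Pi+\Pi P_*+J\alpha_0\le2\Pi+J\alpha_0.$$
The same bound holds for sums started at any index and for the even-indexed variables. This proves (3).

Put $j_0=0$ and $j_{i+1}=\min\{k>j_i:\ |Q_k-Q_{j_i}|>2t\}$, with $\min\varnothing=\infty$. Decomposing according to the value of $j_i$, we get
$$\mathbf P(j_{i+1}<\infty)\le(2\Pi+J\alpha_0)\mathbf P(j_i<\infty)+J\alpha_0\le2\Pi\,\mathbf P(j_i<\infty)+2J\alpha_0.$$
We may assume that $2\Pi\le1$, since otherwise (4) and (5) are trivial. Then $\mathbf P(j_4<\infty)\le16\Pi^4+8J\alpha_0$.

If $j_4=\infty$, delete the terms numbered $j_1,j_2,j_3$, as far as they exist. What remains consists of at most four runs, in each of which all partial sums are bounded by $2t$ in absolute value. Do the same for the even indices. Outside an event of probability at most $32\Pi^4+16J\alpha_0$, we obtain a set $E$ of at most six indices such that
$$\Bigl|\sum_{j\notin E}z_j\Bigr|\le16t,\qquad|z_j|\le4t\quad(j\notin E).$$
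This implies (5).

At most six of the $|z_j|$ exceed $4t$, so every term retained in $\mathcal T$ is bounded by $4t$ in absolute value. Thus $\mathcal T$ differs from $\sum_{j\notin E}z_j$ by at most $12+6$ terms, each bounded by $4t$. Hence $|\mathcal T|\le88t$, which proves (4). $\triangle$

**Proof of Lemma 4.** Let $z_j$ be the sums of the $\zeta_k$ over consecutive intervals of length $L$, the last possibly shorter. Apply (5) with $J\le2n/L$, $\alpha_0=\alpha(L)$, and $\Pi\le C/t$, the last bound coming from Lemma 2(a). Since $t^2n=\Lambda^2/v$, this gives the first two terms in (6).

It remains to bound $\mathbf P(|z_j|>t)$, which we do in two ways. The Minkowski and Markov inequalities, with (9), give
$$\mathbf P(|z_j|>t)\le CL^qv\Lambda^{-q}.$$
Alternatively, split the interval into $k_0$ progressions with step $k_0$. If $|z_j|>t$, then $\sum|\bar U_k|>\Lambda/k_0$ over one of them. In that progression, either some $|\bar U_k|$ exceeds $\Lambda/(2k_0)$, or $\sum_{k\ne l}|\bar U_k\bar U_l|\ge\Lambda^2/(2k_0^2)$. By (9),
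$$\mathbf P(|z_j|>t)\le CLv\Lambda^{-q}+CL^2v^2\Lambda^{-2}.$$
Multiplying the smaller of the two bounds by $2t^2n/L=2\Lambda^2/(vL)$ completes the proof. $\triangle$

Theorems 1 and 2 share their last step, which we state separately.

**Lemma 5** (passage to the MSE). *Let $(Z_i)\in\mathcal P_q$ and $\alpha(k)=o(k^{-\beta_*})$, and let $(H_n)$ be a stabilization of order $\eta$. Let $A_n^*$ be statistics such that $\sqrt{d_n}(A_n^*-A_n)\to0$ in probability. Put $R_n=\sqrt{d_n}\|A_n^*-A\|$, and suppose that*
$$\lim_{T\to\infty}\limsup_{n\to\infty}\int_T^{\sqrt{d_n}}t\,\mathbf P(R_n>t)\,dt=0, \tag{15}$$
$$\mathbf P(\|A_n^*-A\|>\varepsilon)=o(d_n^{-1-2\eta})\quad\text{for every }\varepsilon>0. \tag{16}$$
*Then (7) holds for $H_n(A_n^*)$.*

**Proof.** Since $h_n\sim c_0n^{-\gamma}$, the ratio $d_n/\bar d_n$ has a limit $\varkappa\in[0,1]$, and $d_nh_n^{2\nu}\to1-\varkappa$. Put $W_n=\sqrt{d_n}(H_n(A_n^*)-H(A))$. Lemmas 1 and 2(b), together with the differentiability of $H$ at $A$, show that $W_n$ converges in law to
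$$\mathcal N\Bigl(\sqrt{1-\varkappa}\,\frac{\langle\nabla H,\omega\rangle}{1-\gamma\nu},\ \varkappa\,\nabla H^{\mathsf T}\Sigma\nabla H\Bigr).$$
For a sufficiently small $\varepsilon\le1$,
$$W_n^2\le C\bigl(1+\min\{R_n^2,d_n\}\bigr)+Cd_n^{1+2\eta}\,\mathbf 1\{\|A_n^*-A\|>\varepsilon\}.$$
The first term is uniformly integrable by (15), and the second tends to zero in mean by (16). Hence $\mathbf EW_n^2$ converges to the second moment of the limit law. This is (7). $\triangle$

**Proof of Theorem 1.** The exponent $\beta^\sharp$ is continuous at $q=\infty$, so we may assume that $q<\infty$. Since $\beta>\beta'\ge\beta_*$, Lemmas 2, 4, and 5 apply. By Lemma 1, $R_n$ is at most a constant plus the sum of $|S_n|$ over the coordinate vectors $\mathbf e$. It therefore suffices to estimate the tails of $S_n$. Below, $\delta>0$ is small and fixed.

First let $1\le t\le\bar d_n^{1/2}$, so that $\sqrt N\le\Lambda\le Cv^{-b_1}$. In (6) take
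$$L=\lceil L_0v^\delta\rceil,\qquad L_0=\max\{v^{-1},\Lambda^{(q-2)/(q-1)}\}.$$
The minimum in (6) is $O(v^\delta)$, and $\Lambda^{2-q}\le N^{1-q/2}$. We have both $\Lambda^2\le L_0^{\beta_q}$ and $\Lambda^2\le CL_0^{2b_1}$. Consequently,
$$\frac{\Lambda^2\alpha(L)}{vL}\le Cv^{-\delta(1+\beta)}L_0^{\beta'-\beta}\le Cv^{\beta-\beta'-\delta(1+\beta)}.$$
Thus $\mathbf P(|S_n|>22t)\le C(t^{-4}+n^{-c}t^{-2})$ throughout this range of $t$, and (15) follows.

Now let $t=\varepsilon\bar d_n^{1/2}$, so that $\Lambda\asymp v^{-b_1}$, and take $L=\lceil v^{-\lambda+\delta}\rceil$. Here $L\le n$ for large $n$, because $\lambda\le\max\{1,b_1\}$. After multiplication by $\bar d_n^{2\eta}\asymp v^{-2\eta b_2}$, the four terms in (6) are at most of the orders
$$\bar d_n^{2\eta-1},\qquad v^{(\lambda-\delta)(1+\beta)-1-2b_1-2\eta b_2},\qquad v^{(q-2)b_1-2\eta b_2},\qquad v^\delta.$$
All of them tend to zero, since $\eta<1/2$, $\beta>\beta''$, and $q>2+2\eta$. As $d_n\le\bar d_n$, this proves (16). It remains to apply Lemma 5 with $A_n^*=A_n$. $\triangle$

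**Proof of Theorem 2.** Fix a coordinate $u$ and put $z_j=\sqrt{d_n}\,(y_{ju}-\ell A_u)/n$. Then
$$\sqrt{d_n}(\widehat A_{nu}-A_u)=\frac n{(J-12)\ell}\,\mathcal T(z_1,\dots,z_J),\qquad\frac n{(J-12)\ell}\to1. \tag{17}$$
By Lemmas 1 and 2(a), Lemma 3 applies with $\Pi\le C/t$ and $\alpha_0=\alpha(\ell)$. For $R_n=\sqrt{d_n}\|\widehat A_n-A\|$, inequality (4) gives
$$\mathbf P(R_n>t)\le Ct^{-4}+CJ\alpha(\ell),\qquad t>0. \tag{18}$$
Here $J\alpha(\ell)\le n^{-\beta_*+o(1)}$, while
$$d_n^{1+2\eta}\le CN^{1+2\eta}\asymp n^{(1+2\eta)b_0/(1+b_0)}.$$
The last exponent is less than $\beta_*$. If $\beta_*=b_0$, this follows from $2\eta<b_0$. If $\beta_*=\beta_q\ge2$, it follows from $2\eta<1$.

Hence $d_n^{1+2\eta}J\alpha(\ell)\to0$, and (18) yields (15) and (16). It also shows that $\mathbf E\min\{R_n^2,d_n\}$ is bounded. The bound for $W_n^2$ in the proof of Lemma 5 now gives (b).

For (a), it remains to prove that $\sqrt{d_n}(\widehat A_n-A_n)\to0$ in probability. Fix $t>0$, and divide the blocks into $M$ consecutive groups, each covering at most $2n/M$ observations. If $M$ is large, Lemma 1 shows that every sum of the $z_j$ within one group has expectation at most $t/2$ in absolute value. By Lemma 2(b), the quantity $\Pi$ for each group then has upper limit at most $CM^{-2}t^{-4}$. Applying (3) to every group, we obtain
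$$\limsup_{n\to\infty}\mathbf P\bigl(\max_j|z_j|>4t\bigr)\le CM^{-1}t^{-4}.$$
Since $M$ is arbitrary,
$$\Bigl|\mathcal T(z_1,\dots,z_J)-\sum_jz_j\Bigr|\le12\max_j|z_j|\to0$$
in probability.

The difference between $\sum_jz_j$ and $\sqrt{d_n}(A_{nu}-A_u)$ involves fewer than $\ell=o(n)$ observations. It tends to zero in probability by Lemmas 1 and 2(b). Since $\sqrt{d_n}(A_{nu}-A_u)$ is bounded in probability, (17) gives the required equivalence, and Lemma 5 applies. $\triangle$

The converse theorems use processes with rare long periods of atypical behavior, a classical source of counterexamples under mixing (see [14]). We describe one construction that serves for both.

Let $p$ and $\varphi$ be compactly supported $C^\infty$ probability densities on $\mathbb R^m$, with $p=1$ near the origin. Put $\epsilon_j=2^{-j-1}/\max\{1,\sup\varphi\}$. For each *level* $j\ge1$, choose $\bar h_j\le1$ so small that
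$$\varphi_j=v_j^{-1}\varphi(\cdot/\bar h_j),\qquad v_j=\bar h_j^m,$$
is supported in $\{p=1\}$. Given a nonincreasing $\bar\alpha\le1$, choose also an integer $L_j\ge1$ and numbers $\pi_j,w_j>0$, $B_j\ge1$, and $|\theta_j|\le1/2$ such that
$$w_j\le\epsilon_j,\qquad w_jB_j\sqrt{\pi_j}\le\epsilon_jv_j,\qquad\pi_jw_jB_j^q\le\epsilon_jv_j,\qquad\pi_j\le\epsilon_j\bar\alpha(L_j). \tag{19}$$
For $q=\infty$, the third condition means that $B_j=1$. If $B_j=1$, it follows from the second.

Define $\varpi_j$ by $(1-\varpi_j)^{L_j}=1-\pi_j$, so that $\pi_j\le L_j\varpi_j\le2\pi_j$. For $t\in\mathbb Z$, take mutually independent *marks* $\mu_{jt}\in\{0,\pm1\}$, *selectors* $\iota_t\in\{0,1,2,\dots\}$, and variables $\varepsilon_t$ uniform on $[-1,1]$, with
$$\mathbf P(\mu_{jt}=\pm1)=\varpi_j(1\pm\theta_j)/2,\qquad\mathbf P(\iota_t=j)=w_j\quad(j\ge1).$$
Let $\sigma_{jt}$ be the last nonzero mark among $\mu_{j,t-L_j+1},\dots,\mu_{jt}$, or zero if there is none. Then $\mathbf P(\sigma_{jt}=\pm1)=\pi_j(1\pm\theta_j)/2$.

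If $\iota_t=j\ge1$ and $\sigma_{jt}\ne0$, draw $X_t$ from $\varphi_j$ and put $Y_t=B_j\sigma_{jt}+\varepsilon_t$. Otherwise put $Y_t=\varepsilon_t$ and draw $X_t$ from
$$p_0=\frac{p-\sum_j\pi_jw_j\varphi_j}{1-\sum_j\pi_jw_j}.$$
All these draws use fresh independent randomness.

**Lemma 6** (properties of the construction). *The sequence $(Z_t)$ is strictly stationary, $X_t$ has density $p$, and $\alpha(k)\le\bar\alpha(k)$. For $g_1(y)=y$,*
$$a_1=\sum_j\theta_j\pi_jw_jB_j\varphi_j.$$
*If $a_1$ has bounded continuous derivatives up to order $\nu+r$, then $(Z_t)\in\mathcal P_q$ with $\mathcal O=\mathbb R^m$ and $k_0=1$.*

**Proof.** By (19), $\sum_j\pi_jw_j\varphi_j\le1/2$, so $p_0$ is a bounded probability density. Stationarity, the marginal density, and the formula for $a_1$ follow from the construction.

The series $\sum_j\pi_jw_jB_j^q\varphi_j$ converges uniformly, and so does the series with any smaller power of $B_j$. This gives the continuity of $a_{11}$ and condition (2) of Definition 3, including the additional requirement for $q=2$.

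Given all the marks, the $Z_t$ are independent, and the measure $\mathbf E(G_t\mathbf 1\{X_t\in\cdot\}\mid\text{marks})$ has a density bounded by
$$\Gamma_t=C+C\sum_jw_jB_jv_j^{-1}\mathbf 1\{\sigma_{jt}\ne0\}.$$
The second condition in (19) gives $\|\Gamma_t\|_2\le C$. Hence $\mathbf E\Gamma_0\Gamma_k\le C$ for all $k$, which proves condition (3).

Finally, replace all marks with time index $t\le0$ by zeros. The resulting sequence $(Z_t)_{t\ge k}$ is independent of the original past $(Z_t)_{t\le0}$. It differs from the original future with probability at most $\sum_{j:\,L_j>k}\pi_j$. Therefore $\alpha(k)\le\sum_{j:\,L_j>k}\pi_j\le\bar\alpha(k)$. $\triangle$

**Proof of Theorem 3.** We combine two-point testing with a random choice of signs, as in the individual lower bounds of [16].

Write $\beta=\beta_*$. Choose $\varphi$ with $\partial^r\varphi(0)/\partial z_1^r\ne0$, and numbers $M_j\ge1$ with $\epsilon_j^2M_j^{2\nu\gamma}\to\infty$. By assumption, there are arbitrarily large integers $L_j$ with $L_j^\beta\bar\alpha(L_j)\ge M_j^\beta/\epsilon_j$. Take them large enough that $v_j=M_j/L_j$ is as small as the construction requires. For a sequence of signs $\varsigma=(\varsigma_j)$, put
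$$\pi_j=v_j^\beta,\qquad B_j=\max\{1,v_j^{1-\beta/2}\},\qquad w_j=\epsilon_j\min\{1,v_j^{1-\beta/2}\},\qquad\theta_j=\tfrac12\varsigma_jv_j^{(b_0-\beta)/2}.$$
We have $|\theta_j|\le1/2$ because $\beta\le b_0$. The first, second, and fourth conditions in (19) are immediate. If $B_j>1$, the third reduces to $\beta+q(1-\beta/2)\ge1$, that is, to $\beta\le\beta_q$. If $q=\infty$, then $\beta\le2$ and $B_j=1$.

Since $mb_0=2(\nu+r)$,
$$a_1(z)=\frac12\sum_j\varsigma_j\epsilon_j\bar h_j^{\nu+r}\varphi(z/\bar h_j).$$
This series converges uniformly together with its derivatives up to order $\nu+r$. By Lemma 6, every $\varsigma$ defines a process in $\mathcal P_q$ with $\alpha\le\bar\alpha$. The target value is $A(\varsigma)=\sum_j\varsigma_j\Delta_j$, where $|\Delta_j|=c\,\epsilon_j\bar h_j^\nu$.

Put $n_j=\lfloor L_jv_j^{-b_0}\rfloor$. Then $n_j\ge L_j$ and $n_j\ge\frac12M_j\bar h_j^{-1/\gamma}$. Since $d_n\asymp n^{2\nu\gamma}$,
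$$d_{n_j}\Delta_j^2\ge c\,\epsilon_j^2M_j^{2\nu\gamma}\to\infty. \tag{20}$$

The law of $Z_1,\dots,Z_{n_j}$ depends on $\varsigma_j$ only through at most $2n_j$ independent marks of level $j$. The Hellinger affinity between the two possible laws of one mark is
$$1-\varpi_j+\varpi_j\sqrt{1-\theta_j^2}\ge1-\varpi_j\theta_j^2\ge1-\frac1{2n_j}.$$
The affinity between the two product laws is thus at least $1/4$. By Le Cam's inequality $\int\min(dP,dP')\ge\frac12\bigl(\int\sqrt{dP\,dP'}\bigr)^2$ (see [17, Section 2.4]), the two error probabilities of any test for $\varsigma_j$ sum to at least $1/32$, whatever the other signs are.

Put $P_j(\varsigma)=\mathbf P_\varsigma\bigl(|\widehat\vartheta_{n_j}-A(\varsigma)|\ge|\Delta_j|\bigr)$. Changing $\varsigma_j$ moves the target by $2|\Delta_j|$. Hence the average of $P_j$ over independent uniform signs is at least $1/64$. By Fatou's lemma applied to $1-P_j$, there is a sequence $\varsigma$ with $\limsup_jP_j(\varsigma)>0$. For this sequence, (20) gives the assertion. $\triangle$

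**Proof of Theorem 4.** If $\beta<\beta_*$, apply Theorem 3 to the estimators $\operatorname{arsinh}\widetilde H_n(A_n)$ and use $|\sinh a-\sinh b|\ge|a-b|$. Otherwise at least one of the following two cases occurs, and we define $\Lambda$, $\Theta$, and $L_0$ accordingly:

(i) $\beta<\beta''$. Put $\Lambda=v^{-b_1}$, $\Theta=v^{-2\eta b_2}$, and $L_0=v^{-\lambda}$.

(ii) $\beta_*\le\beta<\beta'$. Then $\beta_*=b_0<\beta'$. Put $\Lambda=v^{-\beta'/2}$, $\Theta=1$, and $L_0=v^{-1}$.

In both cases,
$$L_0v\Theta\ge1,\qquad L_0^{q-1}\Theta\ge\Lambda^{q-2}\quad(L_0\ge\Lambda\ \text{ if }q=\infty).$$
Moreover, $vL_0^{1+\beta}/(\Lambda^2\Theta)$ and $L_0/n$ decrease as powers of $n$, while $Q=\Lambda^2\Theta/N$ grows as a power of $n$. For a small fixed $\delta>0$, put
$$L=\lceil L_0v^{-\delta}\rceil,\qquad\pi=\frac{vL\ln n}{\Lambda^2\Theta},\qquad w=\min\Bigl\{\epsilon_j,\frac{\Lambda\ln^2n}L\Bigr\},\qquad B=\frac{\Lambda\ln^2n}{Lw}.$$

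Fix $j$ and let $n\to\infty$. Then
$$\frac{w^2B^2\pi}{v^2}=\frac{\ln^5n}{Lv\Theta}\to0,\qquad\pi L^\beta\to0.$$
If $q=\infty$, then $B=1$ for large $n$. If $q<\infty$ and $B>1$, then
$$\frac{\pi wB^q}v=\frac{\epsilon_j^{1-q}\Lambda^{q-2}\ln^{2q+1}n}{L^{q-1}\Theta}\to0.$$
So (19) holds for large $n$ with $\bar\alpha(k)=k^{-\beta}$. In addition, $L=o(n)$, $Lw\to\infty$, and $n\pi/L=Q^{-1}\ln n\to0$.

Use these parameters at level $j$, with a sufficiently large $n=n_j\ge j$, $\bar h_j=h_{n_j}$, and $\theta_j=0$. Then $a_1\equiv0$, so the process belongs to $\mathcal P_q$ and $H(A)=0$.

It remains to specify $\varphi$. The function $\boldsymbol K_1$ is continuous and not identically zero. Hence we can choose $\varphi$ with small support, and $c_1\in(0,1)$, so that $\boldsymbol K_1(-zh_n/h_t)$ has constant sign and is bounded away from zero for $z\in\operatorname{supp}\varphi$, $(1-c_1)n<t\le n$, and large $n$.

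For $n=n_j$, let $E$ be the event that both of the following hold:

- exactly one mark of level $j$ in $((1-c_1)n,n]$ is nonzero, and its time $t_0$ is at most $n-L$;
- $\iota_t=j$ for at least $Lw/2$ of the times $t\in[t_0,t_0+L)$.

Since $n\varpi_j\to0$, $L=o(n)$, and $Lw\to\infty$, we have
$$\mathbf P(E)\ge cn\pi/L=cQ^{-1}\ln n.$$
On $E$, condition on everything except the sign of $\mu_{jt_0}$. Then $A_n$ takes two equally likely values, which differ by at least $cBLw/(nh_n^{m+r})$. Thus, with probability at least $\mathbf P(E)/2$,
$$|A_n|\ge\frac{c\Lambda\ln^2n}{nh_n^{m+r}}. \tag{21}$$

Since $\rho\tau=1$, we have $|\widetilde H_n|\ge2^{-\eta}\min\{|H|,d_n^\eta\}$. Recall also that $d_n\asymp\bar d_n$ for $\gamma=\gamma^{\rm o}$.

In case (i), (21) gives $|A_n|\ge c\ln^2n$. Hence $|H(A_n)|\ge d_n^\eta$, and
$$d_n\widetilde H_n^2(A_n)\ge cd_n^{1+2\eta}\ge cQ.$$
In case (ii), the ratio $\Lambda/(nh_n^{m+r})$ is bounded, and (21) gives
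$$d_n\widetilde H_n^2(A_n)\ge\frac{c\,d_n\Lambda^2}{(nh_n^{m+r})^2}\ge cQ.$$
In both cases, $d_n\mathbf u^2(\widetilde H_n(A_n))\ge cQ\,\mathbf P(E)\ge c\ln n$ along $n=n_j$. $\triangle$
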